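\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{Short Proofs and a Correction for Interception in the Two vs Two Target Defense Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a planar game in which two defenders, each assigned to one of two slower attackers, guard a point target. For initial states where nominal play favors the defenders, Das et al.\ gave two conditions under which one attacker can intercept its teammate's defender. We work in their model and, like them, disregard chance meetings of the teammate with the other defender. Their first theorem, in which one attacker deviates, follows in full from a homothety and the triangle inequality. Their second theorem, in which both deviate, is false as stated, and we give a counterexample. We prove its geometric content under the original hypothesis, whenever that hypothesis is not vacuous: the defender's path enters the interceptor's dominance region. The proof applies one elementary fact about convex cones twice. When the hypothesis is strengthened by an explicit time margin, the interception follows.
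\end{abstract}

\section{Introduction}
\noindent Target defense has been studied as a differential game since Isaacs \cite{isaacs}, who showed how to read optimal play from the set of points that the attacker can reach first. Games between teams are commonly handled by solving small engagements and then assigning defenders to attackers \cite{shishika,garcia,yan3d}.

Das et al.\ \cite{das} observed that attackers can exploit a fixed assignment: an attacker $A_2$ may give itself up to remove the defender $D_1$ of its teammate $A_1$. Their Theorem~1 treats the case where $A_1$ plays nominally. Their Theorem~2 treats the harder case where $A_1$ runs straight at the target and the path of $D_1$ bends. The argument for the latter confines the aim point of $D_1$ to an annular sector, using a sign condition on its velocity that is stated without proof. It then encloses $D_1$ in a region built from that sector, two triangles and a disc, and infers that $D_1$ crosses the dominance region of $A_2$. We know of no other proof of either theorem.

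We keep from \cite{das} the annular sector and the plan of confining first the aim point and then the defender. The simplification is that both confinements, apart from a classical radial bound, come from a single fact: a solution of $\dot y=f-\lambda y$ stays in any closed convex cone that contains $y(0)$ and the values of $f$. We need neither the velocity of the aim point nor the auxiliary region.

\subsubsection*{Statement of contributions}
Under the assumptions of Sections~II and~III, we give
(i) a short proof of \cite[Theorem~1]{das} at full strength, valid for every motion of the second defender $D_2$;
(ii) a short, complete proof of the crossing asserted in the proof of \cite[Theorem~2]{das}, under its hypothesis when that is not vacuous;
(iii) a counterexample to \cite[Theorem~2]{das} itself; and
(iv) a proof of its conclusion under a stronger hypothesis.
We thus do not prove the second theorem as printed, and by (iii) no such proof exists.

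\subsubsection*{Organization of the paper}
Section~II sets up the game and Section~III derives the classical facts we use. Section~IV proves (i), (ii) and (iv). Section~V contains the counterexample and applies (iv) to the numerical example of \cite{das}. Section~VI concludes.

\section{Problem Formulation}
\subsection{Notations}
\noindent We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^2$, $\cL(x,y)$ for the closed segment from $x$ to $y$, and $\operatorname{Co}$ for the convex hull. Cones have their apex at the origin.

\subsection{Problem Statement}
\noindent The target is the origin. Attackers $A_1,A_2$ and defenders $D_1,D_2$ start at distinct points $a_1,a_2,d_1,d_2$. Each agent sees all positions and chooses its velocity. Defenders have speed at most $1$, and attackers have speed at most $\nu\in(0,1)$. A capture occurs when an attacker and a defender coincide, and it removes both. The attackers win if one of them reaches the target.

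\emph{Phase~I} lasts until the first capture. We say that $A_2$ \emph{intercepts} $D_1$ if the two coincide at the end of Phase~I. The proofs in \cite{das} disregard a chance meeting of $A_1$ with $D_2$ during Phase~I, and we likewise do not count it as a capture.

\paragraph*{Gap in the Literature}
The Apollonius circle tells an attacker which points it can reach first. Further conclusions need care, as \cite{dorothy} shows from the defender's side. Here the difficulty is that $A_2$ must remain in play until $D_1$ arrives. We therefore separate two questions.

\begin{problem}
Determine from the initial state a set that the path of $D_1$ must enter.
\end{problem}
\begin{problem}
Find conditions under which $A_2$ can meet $D_1$ there without first being captured by $D_2$.
\end{problem}

\section{Existing Solution}
\noindent The facts in this section are known \cite{isaacs,garcia}. We include their proofs to keep the paper self-contained.

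\subsection{Solution of 1v1 Game}
\noindent Put $\alpha=1/(1-\nu^2)$ and $\beta=\nu^2\alpha=\alpha-1$. For an attacker at $a$ and a defender at $d\ne a$, expanding the squares gives
\begin{equation}\label{eq:identity}
\alpha\|x-a\|^2-\beta\|x-d\|^2=\|x-c\|^2-\rho^2,
\end{equation}
where
\begin{equation}\label{eq:center}
c=\alpha a-\beta d,\qquad \rho=\nu\alpha\|a-d\|.
\end{equation}
Hence the \emph{Apollonius disc} $\{x:\|x-a\|\le\nu\|x-d\|\}$ has center $c$ and radius $\rho$. Suppose that $\phi=\|c\|-\rho>0$. The point of the disc nearest to the target is the \emph{aim point}
\[
b=\phi\,c/\|c\|.
\]
With $r=\|b-d\|>0$, we have $\|b-a\|=\nu r$. The \emph{nominal strategy} of either agent is to head for the current $b$ at full speed. For the defender it reads
\begin{equation}\label{eq:defender}
\dot d=(b-d)/r.
\end{equation}

Under \eqref{eq:defender}, the distance $\phi=\|b\|$ never decreases, whatever the attacker does. To see this, differentiate \eqref{eq:identity} in time with $x$ fixed, and then set $x=b$. Since $c-b=\rho c/\|c\|$, we obtain, almost everywhere,
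\begin{equation}\label{eq:monotone}
\rho\dot\phi=\beta r-\alpha(b-a)\cdot\dot a\ \ge\ \beta r-\alpha\nu^2r=0.
\end{equation}
See \cite{yan3d,yanhc} for this guarantee with other target sets.

If both agents play nominally, they run straight to $b(0)$ and meet there at time $r(0)$. Indeed, that motion acts on the pair, and so on its disc, as a homothety with center $b(0)$ and ratio $1-t/r(0)$ (compare \cite[Proposition~3.4]{bopardikar}). The disc shrinks and still contains $b(0)$, so $b(t)=b(0)$. The motion therefore solves the closed-loop equations. These are smooth before capture, so the solution is unique.

\subsection{Nominal Strategies in 2v2 Game}
\noindent Let $\cA_{ij}$ be the \emph{initial} Apollonius disc of $A_i$ and $D_j$, and let $\phi_{ij}$ be its distance from the target. The defenders choose the one-to-one assignment that maximizes the smaller of the two distances. Each then plays \eqref{eq:defender} against its own attacker throughout Phase~I.

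As in \cite{das}, we label the agents so that $D_i$ is assigned to $A_i$ and $\phi_{11}\le\phi_{22}$, and we assume that $\phi_{11}>0$. We write $c_1$ and $b_1$ for the center and aim point of $\cA_{11}$.

\section{Main Results}
\noindent Throughout this section $D_1$ plays nominally against $A_1$. The motion of $D_2$ may be arbitrary.

\subsection{One Attacker Deviation}
\noindent We begin with the classical straight-line safety argument, with the speed chosen so that $A_2$ never waits.

\begin{lemma}\label{lem:arrival}
Suppose that $\tau>0$ and
\[
\|x-a_2\|\le\nu\tau,\qquad \|x-d_2\|>\tau.
\]
Then the constant velocity $(x-a_2)/\tau$ is admissible and brings $A_2$ to $x$ at time $\tau$. On $[0,\tau]$, the attacker $A_2$ meets neither $D_2$ nor the target.
\end{lemma}
\begin{proof}
A meeting with $D_2$ at time $t\le\tau$ would give $\|x-d_2\|\le t+\nu(\tau-t)\le\tau$. Both ends of the path lie in the disc $\cA_{22}$, which misses the target.
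\end{proof}

Let $\cR=\{x:\|x-d_1\|<\|x-d_2\|\}$.

\begin{theorem}[Theorem~1 of \cite{das}]\label{thm:one}
Suppose that $A_1$ and $D_1$ play nominally and that there is a point
\[
x_I\in\cR\cap\cL(d_1,b_1)\cap\cA_{21}.
\]
Then $A_2$ can intercept $D_1$ at $x_I$, whatever $D_2$ does.
\end{theorem}
\begin{proof}
The defender $D_1$ runs straight to $b_1$. It is at $x_I$ at time $\tau=\|x_I-d_1\|$, no later than its meeting with $A_1$, and $\tau>0$ since $d_1\notin\cA_{21}$. The conditions $x_I\in\cA_{21}$ and $x_I\in\cR$ are the two inequalities of Lemma~\ref{lem:arrival}.
\end{proof}

\subsection{Two Attacker Deviation}
\noindent Now let $A_1$ run straight at the target:
\begin{equation}\label{eq:straight}
\dot a=-\nu w,\qquad w=a_1/\|a_1\|.
\end{equation}
Put $\rho_T=\phi_{11}$, and let $\rho_Pw$ be the point where $\cL(a_1,0)$ leaves $\cA_{11}$. Let $W$ be the convex cone generated by $a_1$ and $c_1$, and define the annular sector
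\[
\Omega=\{x\in W:\rho_T\le\|x\|\le\rho_P\}.
\]
We say that a set $K$ \emph{screens} $\Omega$ if
\begin{equation}\label{eq:screen}
\cL(d_1,x)\cap K\ne\varnothing\quad\text{for all }x\in\Omega.
\end{equation}

Theorem~2 of \cite{das} asserts that, when $A_1$ follows \eqref{eq:straight} and both defenders play nominally, $A_2$ can intercept $D_1$ if $\cA_{21}\cap\cA_{22}$ screens
\[
\Omega_B=\{x\in\operatorname{Co}\{0,a_1,c_1\}:\rho_T<\|x\|<\rho_P\}.
\]
To compare the two regions, consider the chord of $\cA_{11}$ on the line $\mathbb Rw$. Its nearer end is $\rho_Pw$, its midpoint is $(w\cdot c_1)w$, and it contains $a_1$. Thus $\|x\|\ge w\cdot x\ge\rho_P$ on $\cL(a_1,c_1)$, and so $\Omega\subset\operatorname{Co}\{0,a_1,c_1\}$.

If $0,a_1,d_1$ are not collinear, then $\rho_T<\rho_P$ and $\Omega$ is the closure of $\Omega_B$. A compact set then screens one region exactly when it screens the other. If they are collinear, $\Omega_B$ is empty and the hypothesis of \cite{das} is vacuous, while $\Omega=\{b_1\}$.

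Our tool is the following standard fact, an elementary instance of flow invariance \cite{nagumo}.

\begin{lemma}\label{lem:cone}
Let $Z$ be a closed convex cone. Suppose that $\dot y=f-\lambda y$, where $f(t)\in Z$ and $\lambda(t)\in\mathbb R$ are continuous. If $y(0)\in Z$, then $y(t)\in Z$ for $t\ge0$.
\end{lemma}
\begin{proof}
With $m(t)=\exp\int_0^t\lambda>0$, we have $m(t)y(t)=y(0)+\int_0^t mf\in Z$.
\end{proof}

From here on, $a,d,c,b,r,\phi$ are the time-dependent quantities of the 1v1 game between $A_1$ and $D_1$.

\begin{theorem}[Crossing]\label{thm:cross}
In the 1v1 game with strategies \eqref{eq:defender} and \eqref{eq:straight}, capture occurs at a finite time $t_c$, at a point $q\in\cL(\rho_Tw,\rho_Pw)$. If a compact convex set $K$ screens $\Omega$, then $d(\tau)\in K$ for some $\tau\in[0,t_c]$.
\end{theorem}
\begin{proof}
\emph{Capture.} The equations are smooth while $a\ne d$ and $\phi>0$. Since $a$ lies in its own disc, \eqref{eq:monotone} gives $\|a\|\ge\phi\ge\rho_T$. As $A_1$ approaches the target at speed $\nu$, the maximal solution lives on a bounded interval $[0,t_c)$. The positions have limits at $t_c$ because speeds are bounded. These limits must be a common point $q$, or the solution would continue.

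Now $\|q-a_1\|=\nu t_c\ge\nu\|q-d_1\|$, so $q$ is a point of $\cL(a_1,0)$ outside the interior of $\cA_{11}$. Together with the monotonicity of $\phi$, this yields
\begin{equation}\label{eq:radial}
\rho_T\le\|b(t)\|\le\|q\|\le\rho_P\qquad(0\le t<t_c).
\end{equation}

\emph{The cone at the target.} By \eqref{eq:center}, \eqref{eq:defender} and $\beta d=\alpha a-c$,
\begin{align*}
r\dot c&=\alpha(a+r\dot a)-c-\beta b\\
&=\alpha\bigl(\|a\|-\|a-b\|\bigr)w-\bigl(1+\beta\phi/\|c\|\bigr)c.
\end{align*}
Here $\|a-b\|\le\|a\|$, because $b$ is the projection of the origin onto a convex set containing $a$. After division by $r$, Lemma~\ref{lem:cone} gives $c(t)\in W$. Since $b$ is a positive multiple of $c$, \eqref{eq:radial} shows that $b(t)\in\Omega$.

\emph{The cone at the defender.} If $d_1\in K$, take $\tau=0$. Otherwise $K'=K-d_1$ is compact and convex and misses the origin. The sets
\[
N=\bigcup_{0\le s\le1}sK',\qquad F=\bigcup_{s\ge1}sK'
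\]
are then closed, their union is a convex cone, and $N\cap F=K'$ by convexity. Condition \eqref{eq:screen} says that $\Omega-d_1\subset F$. The displacement $y=d-d_1$ satisfies
\[
r\dot y=(b-d_1)-y,
\]
so it stays in $N\cup F$ by Lemma~\ref{lem:cone}. It starts at $0\in N$ and ends at $q-d_1\in F$. By connectedness it meets $N\cap F=K'$.
\end{proof}

The hypothesis of \cite{das} now gives the following.

\begin{corollary}\label{cor:original}
Suppose that $A_1$ follows \eqref{eq:straight}, that $D_1$ plays nominally, and that $\cA_{21}\cap\cA_{22}$ screens $\Omega$. Then the path $d$ first enters $\cA_{21}\cap\cA_{22}$ at some time $\tau\le t_c$. The attacker $A_2$ can reach $x_I=d(\tau)$ by time $\tau$, meeting no defender before it arrives. By waiting there it intercepts $D_1$, unless $D_2$ captures it at $x_I$ first.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:cross} provides $\tau$. At full speed, $A_2$ arrives at time $\sigma=\|x_I-a_2\|/\nu$. We have $\sigma\le\|x_I-d_j\|$ for $j=1,2$, and in particular $\sigma\le\tau$. A meeting with $D_j$ at time $t<\sigma$ would give $\|x_I-d_j\|\le t+\nu(\sigma-t)<\sigma$.
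\end{proof}

The exception in the corollary cannot be removed by a better strategy for $A_2$, as Section~\ref{sec:counter} shows. To exclude it, we require that $D_1$ reach $x_I$ before $D_2$ can, allowing for the time that $D_1$ loses on its curved path. Put $p=\rho_Tw$ and
\begin{align*}
\delta_0&=\|p-a_1\|/\nu-\|p-d_1\|,\\
\cR_\delta&=\{x:\|x-d_1\|+\delta\le\|x-d_2\|\}.
\end{align*}
We have $\delta_0\ge0$, since $p$ is not interior to $\cA_{11}$. For $\delta\ge0$, the set $\cA_{21}\cap\cR_\delta$ lies in $\cA_{21}\cap\cA_{22}$, so the next hypothesis strengthens that of \cite{das}.

\begin{theorem}[Corrected Theorem~2 of \cite{das}]\label{thm:two}
Suppose that $A_1$ follows \eqref{eq:straight}, that $D_1$ plays nominally, and that $\cA_{21}\cap\cR_\delta$ screens $\Omega$ for some $\delta>\delta_0$. Then $A_2$ can intercept $D_1$ by moving at a constant velocity, whatever $D_2$ does.
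\end{theorem}
\begin{proof}
The closed set $\cR_\delta$ is convex, because it is given by
\[
2\delta\|x-d_1\|+\delta^2\le\|x-d_2\|^2-\|x-d_1\|^2
\]
and the right side is affine in $x$. Theorem~\ref{thm:cross} therefore gives $\tau\in(0,t_c]$ with $x_I=d(\tau)\in\cA_{21}\cap\cR_\delta$. Going from $d_1$ to $p$ through $x_I$ and $q$, we find
\begin{align*}
\|p-d_1\|&\le\|x_I-d_1\|+(t_c-\tau)+\|p-q\|\\
&\le\|x_I-d_1\|-\tau+\|p-a_1\|/\nu,
\end{align*}
since $\|p-a_1\|=\nu t_c+\|p-q\|$. Thus
\[
\tau\le\|x_I-d_1\|+\delta_0<\|x_I-d_2\|.
\]
Also $\|x_I-a_2\|\le\nu\|x_I-d_1\|\le\nu\tau$, so Lemma~\ref{lem:arrival} applies.
\end{proof}

\section{Examples}
\subsection{Example 1: The Original Condition Is Not Sufficient}\label{sec:counter}
\noindent Take $\nu=1/2$ and
\begin{align*}
a_1&=(10,0),& d_1&=(19,1),\\
a_2&=(5,0),& d_2&=(7,0).
\end{align*}
Let $A_1$ follow \eqref{eq:straight}, and let both defenders play nominally.

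\emph{The standing assumptions hold.} The disc $\cA_{11}$ misses the origin, since $20>\sqrt{362}$. It contains $(1,0)$, since $18<\sqrt{325}$. Hence $0<\phi_{11}\le\rho_P\le1$. The disc $\cA_{22}$ has center $(13/3,0)$ and radius $4/3$, so $\phi_{22}=3$. Finally $\phi_{21}=0$, since $10<\sqrt{362}$. Assigning $D_i$ to $A_i$ is therefore the unique optimal choice, and $\phi_{11}<\phi_{22}$.

\emph{The hypothesis of \cite[Theorem~2]{das} holds.} The points $0,a_1,d_1$ are not collinear, so $\Omega_B\ne\varnothing$. As $\Omega$ lies in the unit disc, every segment from $d_1$ to a point of $\Omega$ contains a point $(5,h)$ with $|h|\le1$. That point is within distance $1$ of $a_2$, and at distance at least $2$ from both $d_1$ and $d_2$. It therefore lies in $\cA_{21}\cap\cA_{22}$.

\emph{The conclusion fails.} Let $A_2$ move in any admissible way. The strategy of $D_2$ remains defined until capture, by \eqref{eq:monotone}. For the pair $(A_2,D_2)$, equation \eqref{eq:center} gives $c-d=\alpha(a-d)$ and $\rho=\frac12\|c-d\|$. Since $D_2$ heads for a point of the disc, its heading is within $30^\circ$ of the direction to $A_2$. Their distance, initially $2$, thus decreases at a rate of at least
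\[
\cos30^\circ-\tfrac12>\tfrac13.
\]
So Phase~I ends before time $6$. Up to that time, the distance between $A_2$ and $D_1$ is at least $14-\frac32\cdot6=5$. No strategy of $A_2$ intercepts $D_1$.

\subsection{Example 2: The Corrected Condition}
\noindent The numerical example of \cite{das} has $\nu=2/3$ and
\begin{align*}
a_1&=(-0.9,0.7),& d_1&=(-1.5,0.7),\\
a_2&=(-1.2,0.4),& d_2&=(-1.7,0.3).
\end{align*}
The disc $\cA_{11}$ has center $(-0.42,0.7)$ and radius $0.72$. This gives $\rho_T\approx0.096$, $\rho_P\approx0.104$ and $\delta_0\approx0.004$.

Every segment from $d_1$ to a point of norm at most $0.11$ contains a point $x=(-1,h)$ with $0.40\le h\le0.52$. At such a point,
\begin{gather*}
\|x-a_2\|\le0.24,\qquad \|x-d_2\|\ge0.7,\\
0.5\le\|x-d_1\|\le0.59.
\end{gather*}
Hence $\cA_{21}\cap\cR_{0.1}$ screens $\Omega$. Theorem~\ref{thm:two} confirms, without integrating the trajectory, that interception is possible, as the simulation in \cite{das} found.

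\section{Conclusion}
\noindent Interception in this game has two parts. The first is to locate the path of $D_1$. A homothety does this when $A_1$ plays nominally, and two invariant cones do it when $A_1$ runs at the target. The second is to keep $A_2$ in play until $D_1$ arrives. The triangle inequality does this when $D_1$ reaches the meeting point before $D_2$ can. The first condition of \cite{das} ensures this order of arrival, while the second does not, and a margin $\delta>\delta_0$ restores it. The corrected condition is sufficient, and we do not claim that it is necessary.

\begin{thebibliography}{9}
\bibitem{isaacs}
R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{shishika}
D.~Shishika and V.~Kumar, ``Local-game decomposition for multiplayer perimeter-defense problem,'' \emph{IEEE Conf. on Decision and Control}, 2018.

\bibitem{garcia}
E.~Garcia, D.~W. Casbeer, A.~Von~Moll, and M.~Pachter, ``Multiple pursuer multiple evader differential games,'' \emph{IEEE Trans. on Automatic Control}, vol.~66, no.~5, pp.~2345--2350, 2021.

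\bibitem{yan3d}
R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' arXiv:1909.11881.

\bibitem{das}
G.~Das, V.~Rostobaya, J.~Berneburg, Z.~I. Bell, M.~Dorothy, and D.~Shishika, ``Heterogeneous roles against assignment based policies in two vs two target defense game,'' arXiv:2409.09302, 2024.

\bibitem{dorothy}
M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von~Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' \emph{Automatica}, vol.~163, Art.~no.~111587, 2024.

\bibitem{yanhc}
R.~Yan, R.~Deng, H.~Lai, W.~Zhang, Z.~Shi, and Y.~Zhong, ``Multiplayer homicidal chauffeur reach-avoid games via guaranteed winning strategies,'' arXiv:2107.04709.

\bibitem{bopardikar}
S.~D. Bopardikar, S.~L. Smith, and F.~Bullo, ``On vehicle placement to intercept moving targets,'' arXiv:1003.1423.

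\bibitem{nagumo}
M.~Nagumo, ``\"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen,'' \emph{Proc. Phys.-Math. Soc. Japan}, vol.~24, pp.~551--559, 1942.
\end{thebibliography}

\end{document}
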